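# Min Max Generalization on Non-convex State Spaces: Worst-case Returns Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min max approach to generalization in Reinforcement Learning scores a sequence of actions by its worst return over all Lipschitz environments that agree with a sample of transitions. We ask how this score depends on the shape of the state space. We show that its known finite-dimensional reformulation is exact if and only if the state space is convex or is a finite ultrametric set. We then show that, in general, no other finite reformulation can replace it. There is a single rational polyhedron, homeomorphic to a ball, on which the values of two-stage problems with rational data are exactly the real numbers that are computably approximable from below. These include Chaitin's Ω. On this polyhedron, no algorithm finds nearly optimal min max actions, and no algorithm decides whether a finite partial map extends to a 1-Lipschitz self-map. On the positive side, we give finite-dimensional lower bounds that converge to the worst-case return on every compact state space.

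## 1 Introduction

Batch mode Reinforcement Learning (RL) infers decisions from a fixed sample of transitions. When the state space is continuous, the sample says nothing about most states unless some regularity is assumed. Fonteneau, Murphy, Wehenkel and Ernst [8] assume known Lipschitz constants and propose to select the sequence of actions whose worst return, over all environments compatible with the sample, is largest.

This worst return is a minimum over a space of functions. Theorem 1 of [8] states that, on any compact state space, it equals the value of a finite-dimensional program whose unknowns form one trajectory. Later work studies that program [7]. The two problems use the state space differently, however. The program keeps one trajectory inside it, whereas a compatible dynamics must keep the successor of *every* state inside it. If the state space has walls or obstacles, states that are never sampled and never visited may restrict what can happen along the trajectory.

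We ask how much these restrictions can express: which numbers can be worst-case returns? On a convex rational polytope, the finite-dimensional program is exact and the answer is always an algebraic number. On a suitable non-convex rational polyhedron, the Lipschitz inequalities alone carry out an arbitrary computation. The worst-case return can then be the limit of any computable, bounded, increasing sequence of rationals. This happens with one action, two stages and a fixed number of transitions.

Section 2 reviews related work and Section 3 fixes the notation. Section 4 characterizes the state spaces on which the reformulation is exact. Section 5 gives convergent lower bounds, and Section 6 contains the uncomputability result. Section 7 works out a small example, Section 8 discusses the scope of the results, and Section 9 concludes. Proofs are in the appendices.

## 2 Related work

The closest result is the NP-hardness of the finite-dimensional program, proved for two stages and unbounded dimension in [7]. Tractable lower bounds on returns are developed in [7, 8, 17]. Undecidability is known for partially observable problems [12] and for non-rectangular robust Markov decision processes [19], where it relies on an unbounded horizon.

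Extension of maps without increasing the Lipschitz constant is classical between Euclidean spaces [10] and has been studied between Banach spaces [16]. Under convex constraints on the values, finitely many points at a time determine the best constant up to a bounded factor [6]. Extendability of continuous maps between finite complexes is undecidable [3]. The least Lipschitz constant of a map of non-zero degree is hard to approximate, and related questions are undecidable [1]. These obstructions are topological, whereas our state space is a fixed ball and the prescribed set is finite.

We borrow several ideas. Simulating machines by piecewise affine maps is standard [11], and computing with mirrors goes back to [15]. The retraction we use for ultrametric sets is of the kind studied in [2]. The form of our main statement is modeled on the characterization of the entropies of multidimensional subshifts in [9].

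## 3 Problem Statement

Let $\mathcal X\subset\mathbb R^d$ be non-empty and compact, with the Euclidean norm. Let $\mathcal U$ be a finite action space, $T$ a horizon, and $L_f,L_\rho>0$. An *environment* is a pair $f:\mathcal X\times\mathcal U\to\mathcal X$, $\rho:\mathcal X\times\mathcal U\to\mathbb R$ of maps that are respectively $L_f$- and $L_\rho$-Lipschitz in the state.

A *sample* $\mathcal F$ is a finite set of transitions $(x^l,u^l,r^l,y^l)$ in which every action appears. An environment is *compatible* if $f(x^l,u^l)=y^l$ and $\rho(x^l,u^l)=r^l$ for all $l$. We require that one exists. For $\mathbf u\in\mathcal U^T$ and $x\in\mathcal X$, the worst-case return is
$$L^{\mathbf u}(x)=\min_{(f,\rho)\text{ compatible}}\ \sum_{t=0}^{T-1}\rho(x_t,u_t),\qquad x_0=x,\quad x_{t+1}=f(x_t,u_t).$$
The minimum exists by the Arzelà–Ascoli theorem. The *min max value* is $\max_{\mathbf u}L^{\mathbf u}(x)$.

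A set of transitions is *consistent* if any two of them with the same action satisfy $\|y-y'\|\le L_f\|x-x'\|$ and $|r-r'|\le L_\rho\|x-x'\|$. The program of [8] is
$$K^{\mathbf u}(x)=\min\Big\{\sum_{t=0}^{T-1}\hat r_t\ :\ \hat x_0=x,\ \hat x_t\in\mathcal X,\ \mathcal F\cup\{(\hat x_t,u_t,\hat r_t,\hat x_{t+1})\}_{t<T}\text{ is consistent}\Big\}.$$
Dropping $\hat x_T$ and the constraints involving it changes none of our results. Clearly $K^{\mathbf u}(x)\le L^{\mathbf u}(x)$.

Polytopes are convex. A *rational polyhedron* is a finite union of polytopes with rational vertices. An instance is *rational* if $L_f$, $L_\rho$, $x$ and $\mathcal F$ are rational. A real number is *left-c.e.* if it is the supremum of a set of rationals enumerated by some program. Such a number need not be computable, as Chaitin's Ω shows [4].

We use Kirszbraun's theorem [10]: a $\lambda$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a $\lambda$-Lipschitz extension to the whole space. If the values lie in a closed convex set, composing with the nearest-point projection keeps the extension in that set.

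## 4 Exactness of the finite-dimensional reformulation

Call $\mathcal X$ *exact* if $K^{\mathbf u}(x)=L^{\mathbf u}(x)$ in every instance on $\mathcal X$. Call it *ultrametric* if $\|a-b\|\le\max(\|a-c\|,\|c-b\|)$ for all $a,b,c\in\mathcal X$.

**Theorem 1 (Exact state spaces).** *A compact set $\mathcal X\subset\mathbb R^d$ is exact if and only if it is convex, or finite and ultrametric.*

The proof is in Appendix A. Theorem 1 of [8] therefore needs an additional hypothesis. Its proof also needs repair in the convex case, because it interpolates affinely on a triangulation. The values $1,1,0$ at $(-1,0),(1,0),(0,\varepsilon)$ are 1-Lipschitz, while their affine interpolant has slope $1/\varepsilon$. Kirszbraun's theorem provides the repair.

## 5 Lower bounds from virtual transitions

The program can be strengthened by making the adversary commit to successors of states that it does not visit. Let $G\subset\mathcal X$ be finite. For each $g\in G$ and $u\in\mathcal U$, add a transition $(g,u,r_{g,u},y_{g,u})$ with unknown $r_{g,u}\in\mathbb R$ and $y_{g,u}\in\mathcal X$, and require the whole set of transitions to be consistent. The resulting value $K_G^{\mathbf u}(x)$ is non-decreasing in $G$ and lies between $K^{\mathbf u}(x)$ and $L^{\mathbf u}(x)$.

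**Theorem 2 (Convergence of the lower bounds).**

*(a) If $G_1\subset G_2\subset\cdots$ have dense union in $\mathcal X$, then $K^{\mathbf u}_{G_k}(x)\to L^{\mathbf u}(x)$.*

*(b) Suppose that every point at distance less than $R$ from $\mathcal X$ has a unique nearest point in $\mathcal X$. Suppose also that every state is within $\delta$ of $G$, with $L_f\delta<R$. Then $K_G^{\mathbf u}(x)$ is at least the worst-case return obtained when $L_f$ is replaced by $L_fR/(R-L_f\delta)$.*

The proof is in Appendix B. For a rational instance on a rational polyhedron, with $G$ rational, $K_G^{\mathbf u}(x)$ is an algebraic number that can be computed by quantifier elimination [18]. By (a), worst-case returns and min max values are then left-c.e. The next section shows that they obey no other restriction.

## 6 Uncomputability of the worst-case return

We first express a computation through inclusions between closed sets. We then force these inclusions by the shape of the state space.

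### 6.1 Computing with isometries

A *network* in $\mathbb R^m$ has finitely many nodes $i$, each carrying a rational polytope $P_i\subset\mathbb R^m$. It also has finitely many arcs $(i,g,j)$, where $g$ is a rational affine isometry of $\mathbb R^m$ and $i=j$ is allowed. A family of closed sets $Z_i\subset P_i$ is *invariant* if $g(Z_i)\cap P_j\subset Z_j$ for every arc. A *barrier* is a family of 1-Lipschitz functions $\psi_i:P_i\to[0,1]$ such that, for every arc,
$$\psi_j(z')\le5\psi_i(z)+\|g(z)-z'\|\qquad(z\in P_i,\ z'\in P_j).\tag{1}$$

**Lemma 1.** *There exist a network with two distinguished nodes $\mathrm{in}$ and $\mathrm{out}$, rational points $p_i\in P_i$ and rationals $\beta_i\in[0,1]$ with the following properties. The polytope $P_{\rm out}$ is a segment with a rational unit-speed parametrization $o:[0,2]\to P_{\rm out}$, and $p_{\rm out}=o(2)$. From a program enumerating a set $W\subset\mathbb Q\cap[0,1]$, one can compute a rational point $z^0\in P_{\rm in}$ such that, with $\omega=\sup(W\cup\{0\})$:*

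*(i) every invariant family with $z^0\in Z_{\rm in}$ has $o(\omega)\in Z_{\rm out}$;*

*(ii) some barrier satisfies $\psi_{\rm in}(z^0)=0$, $\psi_{\rm out}(o(1))=1-\omega$, and $\psi_i(p_i)=\beta_i$ for all $i$.*

The proof is in Appendix C. Storing a counter in a bounded set calls for maps that contract and expand, and the arcs do neither. We obtain such maps from the closedness of the sets $Z_i$. A closed set invariant under a rotation of infinite order contains whole circles. Two such rotations allow a coordinate to be overwritten, which gives oblique projections.

### 6.2 Building a network into a state space

A *comb* is a set
$$\big(C\times[-1,0]\big)\ \cup\ \bigcup_k\big(C_k\times[0,H_k]\big),$$
where $C$ is a box and the $C_k$ are finitely many disjoint full-dimensional polytopes in its interior. It is a box with convex pillars standing on one face, and it is homeomorphic to a ball.

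**Lemma 2.** *Let a network be given, with rational points $p_i\in P_i$ and rationals $\beta_i\in[0,1]$. There exist a rational comb $\mathcal X$, a finite set $\mathcal D\subset\mathcal X\times\mathcal X$ of rational pairs, and rational affine isometric embeddings $\mathbf a_i:P_i\to\mathcal X$ and $\mathbf y_i:[0,1]\to\mathcal X$ with the following properties. Let $\mathcal N$ be the set of 1-Lipschitz maps $\mathcal X\to\mathcal X$ whose graph contains $\mathcal D$.*

*(a) For every $f\in\mathcal N$, the sets $Z_i=\{z\in P_i:f(\mathbf a_i(z))=\mathbf y_i(0)\}$ form an invariant family.*

*(b) For every barrier with $\psi_i(p_i)=\beta_i$ for all $i$, some $f\in\mathcal N$ satisfies $f\circ\mathbf a_i=\mathbf y_i\circ\psi_i$ for all $i$.*

*(c) The sets $\mathbf a_i(P_i)$ and $\mathbf y_i([0,1])$ are all at mutual distance at least 2. The points $\mathbf a_i(p_i)$ and $\mathbf y_i(0)$ are first components of pairs in $\mathcal D$. Every other first component is at distance at least 2 from all these sets.*

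The proof is in Appendix D. The data say which pillar is sent to which. When the gap between two pillars is exactly as wide as the gap between their targets, knowing $f$ at a point of the first can force its value at the facing point of the second. Slanted pieces act as mirrors and redirect this forcing.

### 6.3 The set of min max values

**Theorem 3 (Universality).** *Let $|\mathcal U|=1$, $T=2$ and $L_f=L_\rho=1$. There exist a rational comb $\mathcal X$, a rational state $x$ and a finite set of rational transitions with the following property. From any program enumerating a set $W\subset\mathbb Q\cap[0,1]$, one can compute one more rational transition such that the resulting sample has a compatible environment and*
$$L^{\mathbf u}(x)=\sup(W\cup\{0\}).$$

**Corollary 1.** *On this fixed comb:*

*(i) the min max values of rational instances are exactly the left-c.e. reals, and all of them occur with $T=2$;*

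*(ii) for rational instances with two actions, $T=2$ and $L_f=L_\rho=1$, no algorithm always returns a sequence whose worst-case return is less than $1/2$ below the min max value;*

*(iii) it is undecidable whether a finite set of rational pairs lies on the graph of a 1-Lipschitz map $\mathcal X\to\mathcal X$.*

Both statements are proved in Appendix E.

## 7 Illustration

The gap between $K$ and $L$ appears with a single transition. Take the corridor $\mathcal X=([0,5]\times\{0\})\cup(\{0\}\times[0,5])$, one action, $T=2$, $L_f=L_\rho=1$ and $x=(0,0)$. The sample says that $(5,0)$ moves to $(3,0)$ with reward 0. The least compatible reward function is $-\|\cdot-(5,0)\|$.

The program of [8] allows any successor of $x$ within distance 5 of $(3,0)$. The worst one is $(0,4)$, so $K^{\mathbf u}(x)=-5-\sqrt{41}$. A compatible dynamics, however, sends the horizontal arm to a path of length at most 5 inside the corridor. It can reach $(0,2)$ and no higher point, so $L^{\mathbf u}(x)=-5-\sqrt{29}$.

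Here one virtual transition closes the gap. The successor of $(2,0)$ must lie on the horizontal arm, and the successor of $x$ must be within distance 2 of it. Thus $K_G^{\mathbf u}(x)=L^{\mathbf u}(x)$ for $G=\{(2,0)\}$. In the instances of Theorem 3 with an uncomputable value, no finite rational set $G$ closes the gap.

## 8 Discussion

Since $K\le L$, the guarantees computed in [7, 8] remain valid on every state space. What fails is the identification of the worst case with a finite program. An uncomputable number is transcendental, so it is not the value of any finite semialgebraic program with algebraic coefficients.

Our construction has two limitations. Its dimension is fixed but large. It also relies on exact equalities between distances, and we do not claim that uncomputability survives a perturbation of $L_f$. Indeed, on domains with smooth boundary, Theorem 2(b) shows that a finite program certifies at least as much as the exact problem with a slightly larger constant.

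## 9 Conclusions

The shape of the state space is part of the prior knowledge in min max generalization. Apart from finite ultrametric sets, convex sets are the only ones on which a single adversarial trajectory always captures this knowledge. On rational polyhedra, the worst-case return can always be approached from below, and nothing more holds in general. We leave open whether it is computable on polygons or on polyhedra in $\mathbb R^3$.

## A Proof of Theorem 1

**Sufficiency.** For each action, an optimal solution of the program defines Lipschitz dynamics and rewards on a finite set $S\subset\mathcal X$. It is enough to extend them to $\mathcal X$. If $\mathcal X$ is convex, Kirszbraun's theorem does this.

If $\mathcal X$ is ultrametric, order $S$ and let $\pi(a)$ be the first point of $S$ nearest to $a$. Suppose that $\|a-b\|$ is smaller than $\operatorname{dist}(a,S)$ or than $\operatorname{dist}(b,S)$. Then $a$ and $b$ have the same distance to each point of $S$, so $\pi(a)=\pi(b)$. Otherwise the ultrametric inequality gives $\|\pi(a)-\pi(b)\|\le\|a-b\|$. Composing with $\pi$ gives the extension.

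**Necessity.** Let $\mathcal X$ be exact. We first prove the following property.

(P) *For $a\ne b$ and $p\ne q$ in $\mathcal X$, and $\lambda=\|p-q\|/\|a-b\|$, some $\lambda$-Lipschitz map $f:\mathcal X\to\mathcal X$ has $f(a)=p$ and $f(b)=q$.*

Let $\Sigma$ be the set of values $f(b)$ over all $\lambda$-Lipschitz self-maps with $f(a)=p$. It is non-empty and compact. Suppose that $\operatorname{dist}(q,\Sigma)=2\delta>0$, and let $S\subset\Sigma$ be a finite $\delta$-net of $\Sigma$. Take $L_f=\lambda$, $L_\rho=1$, and the sample formed by $(a,1,0,p)$ and all $(s,2,0,p)$ with $s\in S$. A constant environment is compatible, and $L^{(1,2)}(b)\ge-\|a-b\|-\delta$. The transitions $(b,1,-\|a-b\|,q)$ and $(q,2,-2\delta,p)$ are consistent with the sample. Hence $K^{(1,2)}(b)\le-\|a-b\|-2\delta$, a contradiction. This proves (P).

Suppose that $\mathcal X$ is finite and that $\|a-b\|>\max(\|a-c\|,\|c-b\|)$. Apply (P) with $p,q$ a closest pair of $\mathcal X$. Then $f(c)$ is at distance less than $\|p-q\|$ from both $p$ and $q$, which is impossible. So $\mathcal X$ is ultrametric.

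Suppose that $\mathcal X$ is infinite. Choose $a_k\to a$ in $\mathcal X$, with $a_k\ne a$, such that $v_k=(a_k-a)/\|a_k-a\|$ converges to some $v$. Assume that there is a point $z\in\operatorname{conv}\mathcal X\setminus\mathcal X$, and let $p$ be a point of $\mathcal X$ nearest to $z$. Since $z\in\operatorname{conv}\mathcal X$, some $q\in\mathcal X$ has $\langle z-p,q-p\rangle>0$. Put $\bar q=(q-p)/\|q-p\|$.

Fix $j$ and apply (P) with $b=a_j$. Let $w_j$ be a limit point of $(f(a_k)-p)/(\lambda\|a_k-a\|)$ as $k\to\infty$, so that $\|w_j\|\le1$. Expand the inequalities
$$\|f(a_k)-q\|^2\le\lambda^2\|a_k-a_j\|^2,\qquad\|f(a_k)-z\|^2\ge\|p-z\|^2$$
to first order in $\|a_k-a\|$. They give $\langle w_j,\bar q\rangle\ge\langle v,v_j\rangle$ and $\langle w_j,z-p\rangle\le0$. As $j\to\infty$, the first forces $w_j\to\bar q$. The second then contradicts the choice of $q$. So $\mathcal X$ is convex. ∎

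## B Proof of Theorem 2

Take an optimal solution for $G$. By Kirszbraun's theorem, its transitions extend to maps $f_G:\mathcal X\times\mathcal U\to\mathbb R^d$ and $\rho_G$ with constants $L_f$ and $L_\rho$. These maps agree with the sample, and $f_G(G\times\mathcal U)\subset\mathcal X$.

(a) A subsequence of $(f_{G_k},\rho_{G_k})$ converges uniformly to some $(f,\rho)$. Each $f(\cdot,u)$ sends a dense subset of $\mathcal X$, and hence all of $\mathcal X$, into $\mathcal X$. So $(f,\rho)$ is compatible. By induction on $t$, the optimal trajectories converge along the subsequence to the trajectory of $f$. Thus $\lim_kK^{\mathbf u}_{G_k}(x)$ is the return of a compatible environment, and is at least $L^{\mathbf u}(x)$.

(b) The values of $f_G$ are within $L_f\delta$ of $\mathcal X$. On that neighborhood, the nearest-point projection $\pi$ onto $\mathcal X$ is $R/(R-L_f\delta)$-Lipschitz [5, Theorem 4.8(8)]. The pair $(\pi\circ f_G,\rho_G)$ is therefore compatible for the larger constant, and its return is $K_G^{\mathbf u}(x)$. ∎

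## C Proof of Lemma 1

**The machine.** We use a nondeterministic counter machine with a write-only binary output. Each instruction leads from one control state to another. It increments a counter, decrements a positive counter, checks that a counter is zero, or appends a bit to the output.

By the universality of counter machines [13], there is one such machine, with $k$ counters, initial state $\mathrm{in}$ and final state $\mathrm{acc}$, with the following property. From a program enumerating a set $\mathcal W$ of binary words, one can compute initial counter values for which the runs reaching $\mathrm{acc}$ write exactly the words of $\mathcal W$ and end with all counters zero. The machine writes an arbitrary word while storing it, waits for that word to be enumerated, and empties its counters.

Put $\theta=3/5$. Define $\operatorname{val}(\emptyset)=0$ and $\operatorname{val}(wb)=\theta\operatorname{val}(w)+(1-\theta)b$ for a bit $b$. These values are dense in $[0,1]$, because the images of $[0,1]$ under the two contractions cover $[0,1]$. Let $\mathcal W$ consist of the words whose value is at most some element of $W\cup\{0\}$. The closure of $\operatorname{val}(\mathcal W)$ is $[0,\omega]$.

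Encode counters $n_1,\dots,n_k$ and output $w$ by
$$z=(\theta^{n_1},\dots,\theta^{n_k},\operatorname{val}(w))\in[0,1]^{k+1}.$$
Let $E_q$ be the closure of the set of codes reachable at control state $q$. Counter coordinates in $E_q$ lie in $[0,\theta]\cup\{1\}$, and $E_{\rm acc}=\{1\}^k\times[0,\omega]$.

**The instructions.** We work with points $(z,y)\in\mathbb R^{k+1}\times\mathbb R^2$, so $m=k+3$. Let $R_c$ be the rotation of the $(z_c,y_1)$-plane that sends $(1,0)$ to $(3/5,4/5)$. Each instruction acts on $(z,0)$ in three steps: apply $g$, overwrite $y$ by $(\ell(z),0)$, and apply $g'$.

| Instruction | Guard | $g$ | $\ell(z)$ | $g'$ |
|---|---|---|---|---|
| increment $c$ | none | $R_c$ | $0$ | id |
| append $b$ | none | $R_{k+1}$ | $0$ | add $(1-\theta)b$ to $z_{k+1}$ |
| decrement $c$ | $z_c\le\theta$ | id | $\frac43z_c$ | $R_c^{-1}$ |
| check $c$ is zero | $z_c=1$ | id | $0$ | id |

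If $z\in[0,1]^{k+1}$ satisfies the guard, then $y$ lies in $J=[0,1]\times\{0\}$ both before and after it is overwritten. Overwriting rests on the following fact.

(∗) *Rotating a point of $J$ through all angles about $(0,3)$, and then through all angles about $(-4,0)$, sweeps an annulus that contains $J$ and lies in $[-20,20]^2$.*

Indeed, the first circle has radius in $[3,4]$ and the two centers are 5 apart. The radii in the annulus therefore cover $[2,8]$ and are at most 9. The points of $J$ are at distances in $[4,5]$ from $(-4,0)$.

**The network.** Let $B=[-20,20]^m$. Each control state is a node with polytope $B$. For each instruction from $q$ to $q'$, add four new nodes with
$$P_1=B\cap\{\text{guard}\},\qquad P_2=P_3=B,\qquad P_4=B\cap\{y=(\ell(z),0)\},$$
and the arcs
$$(q,\mathrm{id},1),\quad(1,g,2),\quad(2,\mathrm{id},3),\quad(3,\mathrm{id},4),\quad(4,g',q').$$
Add loops at nodes 2 and 3 that rotate $y$ by the angle $\arccos(3/5)$, about $(0,3)$ and $(-4,0)$ respectively. Finally, put $o(t)=(1,\dots,1,t,0,0)$ and add the node $\mathrm{out}$ with the arc $(\mathrm{acc},\mathrm{id},\mathrm{out})$.

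Let $z^0$ be the initial code, with $y=0$. Let $p_i$ be any rational point of $P_i$ with $z_{k+1}=2$. Put $\beta_{\rm out}=1$, and $\beta_i=1/5$ for the other nodes.

**Proof of (i).** The angle $\arccos(3/5)$ is not a rational multiple of $\pi$ [14]. Consider an invariant family, and a code in $Z_q$ at which an instruction is enabled. Its image under $g$ lies in $Z_2$. By closedness, $Z_2$ contains the whole circle of (∗), and $Z_3$ contains the whole annulus. So $Z_4$ contains the overwritten point, and $Z_{q'}$ contains the next code. By induction and closedness, $Z_{\rm acc}\supset E_{\rm acc}\times\{0\}$. Hence $o(\omega)\in Z_{\rm out}$.

**Proof of (ii).** Take $Z_q=E_q\times\{0\}$. For each instruction, let $Z_1=Z_q\cap P_1$. Let $Z_2$ be swept from $g(Z_1)$ by all rotations of $y$ about $(0,3)$, and let $Z_3$ be swept from $Z_2$ by all rotations about $(-4,0)$. Let $Z_4=Z_3\cap P_4$. If $D$ is the projection of $g(Z_1)$ on the $z$-coordinates, then (∗) gives
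$$Z_3\subset D\times\mathbb R^2,\qquad Z_4=\{(z,\ell(z),0):z\in D\}.\tag{2}$$
The guard is relatively open in $E_q$, so reachable codes are dense in $Z_1$. By continuity, $g'(Z_4)\subset Z_{q'}$.

For $i\neq\mathrm{out}$, put $\delta_i=\min(2/5,\operatorname{dist}(\cdot,Z_i))$, the distance to the empty set being infinite. We claim that every arc $(i,h,j)$ with $j\ne\mathrm{out}$ satisfies
$$\delta_j\le2\min\big(2/5,\operatorname{dist}(\cdot,h(Z_i))\big)\quad\text{on }P_j.\tag{3}$$
This is clear when $h(Z_i)\subset Z_j$, which leaves two kinds of arcs. For $(q,\mathrm{id},1)$, the points of $Z_q\setminus Z_1$ are at distance at least $2/5$ from $P_1$. For $(3,\mathrm{id},4)$, the map $z\mapsto(z,\ell(z),0)$ is $5/3$-Lipschitz, so (2) gives $\operatorname{dist}(\cdot,Z_4)\le\frac53\operatorname{dist}(\cdot,Z_3)$ on $P_4$. This proves (3).

Set $\psi_i=\delta_i/2$ for $i\ne\mathrm{out}$, and $\psi_{\rm out}=\min(1,\operatorname{dist}(\cdot,Z_{\rm acc}))$. By (3), $\psi_j(\xi')\le2\psi_i(\xi)+\|h(\xi)-\xi'\|$ on all arcs with $j\neq\mathrm{out}$. On the remaining arc, (1) follows from $\min(1,t)\le\frac52\min(2/5,t)$. Thus $\psi$ is a barrier. It takes the required values because $z^0\in Z_{\rm in}$, $Z_{\rm acc}=o([0,\omega])$, and $z_{k+1}\le1$ on every $Z_i$. ∎

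## D Proof of Lemma 2

### D.1 Replacing arcs by mirrors

Identify $\mathbb R^m$ with $e^\perp\subset\mathbb R^{m+1}$, where $e$ is the last basis vector. We build a directed graph in which each vertex $v$ carries a rational polytope $P_v\subset\mathbb R^{m+1}$ and a rational affine function $\eta_v$ on $P_v$. The nodes of the network are vertices, with $\eta_i=0$.

Consider an arc $(i,g,j)$. By the Cartan–Dieudonné theorem over $\mathbb Q$, $g$ is a non-empty product of rational affine reflections of $\mathbb R^m$. Take one of them, with rational normal $\nu$ and a rational fixed point $z_*$. Replace it by two successive reflections of $\mathbb R^{m+1}$ fixing $z_*$, with normals $\nu+e$ and $\nu-\|\nu\|^2e$. These normals are orthogonal and span the same plane as $\nu$ and $e$. The product therefore agrees with the original reflection on $\mathbb R^m$.

The vector $e$ is transversal to the first mirror. Its reflected image is transversal to the second, since its inner product with the second normal is $-\|\nu\|^2$.

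Process the resulting reflections in order, starting from $v=i$. At each step $\eta_v=0$, and $P_v$ lies in a hyperplane whose rational unit normal $n$ is transversal to the mirror of the next reflection $\sigma$. For $z\in P_v$, let $t(z)$ be the number for which $z+t(z)n$ lies on the mirror. Choose a rational $w>\max_{P_v}|t|$. Add four vertices:

- $v^+$ and $v^-$, with polytopes $P_v\pm wn$ and $\eta=\pm w$;
- $v^0$, with polytope $\{z+t(z)n:z\in P_v\}$ and $\eta(z+t(z)n)=t(z)$;
- $v^*$, with polytope $\sigma(P_v)$ and $\eta=0$.

Add the edges $v\to v^\pm$, $v^\pm\to v^0$ and $v^0\to v^*$, and continue from $v^*$. The last vertex has polytope $g(P_i)$, and we join it to $j$ by a *closing edge*. Doing this for every arc gives a graph without loops or 2-cycles. Call its vertex set $V$.

Each vertex $v$ created for this arc comes with an affine bijection $\chi_v:P_i\to P_v$, and we put $\chi_i=\mathrm{id}$. For $\xi\in P_v$ and $\xi'\in P_{v'}$, write
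$$Q(\xi,\xi')=\|\xi-\xi'\|^2-(\eta_v(\xi)-\eta_{v'}(\xi'))^2.$$
If $v=v'$, or if $v\to v'$ is a non-closing edge of this arc, then
$$Q(\chi_v(z),\chi_{v'}(z'))=\|z-z'\|^2.\tag{4}$$
This is Pythagoras' theorem. In one step of the construction, the points of $v$, $v^\pm$ and $v^0$ have the form $z+\eta n$ with $z\in P_v$. The points of $v^0$ and $v^*$ have the form $\sigma(z)+\eta n'$, where $n'$ is the reflected normal.

Put $p_v=\chi_v(p_i)$ and $\beta_v=\beta_i$. Extend any barrier to the new vertices by $\psi_v\circ\chi_v=\psi_i$. By (4),
$$(\psi_v(\xi)-\psi_v(\xi'))^2\le Q(\xi,\xi')\qquad(\xi,\xi'\in P_v).\tag{5}$$
For an edge $v\to v'$, write $s=\psi_v(\xi)$ and $s'=\psi_{v'}(\xi')$. By (4), or by (1) for a closing edge, $Q\ge0$ and $s'\le5s+\sqrt Q$. If $s'>\sqrt Q$, then $s'^2-Q\le2(s'-\sqrt Q)\le10s$. Since $s^2\le s$, in all cases
$$s^2+s'^2-12s\le Q(\xi,\xi').\tag{6}$$

### D.2 Sources and targets

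Let $(e_v)$ be the standard basis of $\mathbb R^V$, and put $b_v=6\sum_{u\to v}e_u$. On an edge $v\to v'$,
$$\langle b_{v'}-b_v,e_v\rangle=6,\qquad\langle b_{v'}-b_v,e_{v'}\rangle=0.$$

Let $S\ge2$ be an integer, chosen below. Define vectors $c_v$ with two kinds of coordinates:

- one for each vertex $u$, equal to $S$ in $c_u$ and to 0 in the other vectors;
- one for each pair $\{u,u'\}$ of distinct non-adjacent vertices, equal to $S$ in $c_u$, to $-S$ in $c_{u'}$ and to 0 in the other vectors.

Let $\bar c_v$ be the coordinatewise absolute value of $c_v$. Then $\|c_v-c_{v'}\|^2-\|\bar c_v-\bar c_{v'}\|^2$ equals $4S^2$ for distinct non-adjacent vertices and 0 otherwise.

In the product space, which we call $\mathbb R^N$, define
$$\alpha_v(\xi)=(\xi,\ b_v,\ c_v),\qquad\gamma_v(\eta,s)=(\eta e,\ b_v+se_v,\ \bar c_v)+\tau,$$
where $\tau$ is a rational translation chosen below. The *sources* are $A_v=\alpha_v(P_v)$ and the *targets* are $Y_v=\gamma_v(\eta_v(P_v)\times[0,1])$. On an edge $v\to v'$,
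$$\|\gamma_{v'}(\eta',s')-\gamma_v(\eta,s)\|^2-\|\alpha_{v'}(\xi')-\alpha_v(\xi)\|^2=(\eta-\eta')^2+s^2+s'^2-12s-\|\xi-\xi'\|^2.\tag{7}$$
For distinct non-adjacent vertices, the left side is at most $M-4S^2$, with $M$ independent of $S$. Choose $S$ so that this is negative.

Given a barrier, define $F$ on $A=\bigcup_vA_v$ by
$$F(\alpha_v(\xi))=\gamma_v(\eta_v(\xi),\psi_v(\xi)).$$
This map is 1-Lipschitz: by (5) within a source, by (6) and (7) along an edge, and by the choice of $S$ otherwise.

### D.3 The comb

We next make the pieces full-dimensional. Let $\mu_v$ be the unit vector of the $c$-coordinate indexed by the vertex $v$. For a small rational $\delta>0$, put
$$\Gamma_v=\operatorname{conv}\big(\{0\}\cup(\mu_v+[-\delta,\delta]^N)\big),\qquad\hat A_v=A_v+\Gamma_v,\qquad\hat Y_v=Y_v+\Gamma_v.$$
Take $p\in\hat A_v$, say $p\in A_v+\lambda(\mu_v+[-\delta,\delta]^N)$ with $\lambda\in[0,1]$. Let $\pi p$ be its nearest point in $A_v$. The $\mu_v$-coordinate is constant on $A_v$. Hence $p-\pi p$ has a component at least $\lambda(1-\delta)$ along $\mu_v$, and an orthogonal component of length at most $\lambda\delta\sqrt N$. If $\delta\sqrt N\operatorname{diam}A\le(1-\delta)S$, it follows that
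$$\langle p-\pi p,\ \pi p-p'\rangle\ge0\qquad\text{for all }p'\in A.\tag{8}$$
For $p'\in A_v$, this is the usual projection inequality.

Adding two instances of (8) gives $\|\pi p-\pi p''\|\le\|p-p''\|$ for $p\in\hat A_v$ and $p''\in\hat A_{v'}$. So the $\hat A_v$ are disjoint, and $\pi$ is a 1-Lipschitz retraction of their union $\hat A$ onto $A$. For $\delta$ small enough, the same statements hold for the targets and the union $\hat Y$ of the $\hat Y_v$.

Choose $\tau$ so that $\hat A\cap\hat Y=\emptyset$. Let $C$ be a rational box containing both sets in its interior. Fix a rational point $y^*\in C$ and a rational $H>\operatorname{diam}C$. Define
$$\mathcal X=(C\times[-1,0])\ \cup\ (\hat Y\times[0,H])\ \cup\ (\hat A\times[0,3H]).$$
Put $\mathbf a_v(\xi)=(\alpha_v(\xi),3H)$ for each vertex and $\mathbf y_i(s)=(\gamma_i(0,s),H)$ for each node. Let $\mathcal D$ consist of the pairs
$$\big(\mathbf a_v(p_v),\ (\gamma_v(\eta_v(p_v),\beta_v),H)\big)\quad(v\in V),\qquad\big(\mathbf y_i(0),\ (y^*,0)\big)\quad(i\text{ a node}).$$
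Property (c) holds because $S\ge2$ and $H\ge2$.

### D.4 Proof of (b)

Define $\Phi(p,2H)=F(\pi p)$ for $p\in\hat A$, and $\Phi(p,H)=y^*$ for $p\in C$. This map is 1-Lipschitz because $H>\operatorname{diam}C$. By Kirszbraun's theorem, it extends to a 1-Lipschitz map $\Phi:\mathbb R^{N+1}\to C$. Put
$$f(p,t)=\big(\Phi(p,\min(t,2H)),\ \max(t-2H,0)\big).$$
The functions $\min(t,2H)$ and $\max(t-2H,0)$ are non-decreasing and add up to $t$, so $f$ is 1-Lipschitz. It sends the points of $\mathcal X$ with $t>2H$ into $\hat Y\times[0,H]$, and all other points into $C\times\{0\}$. Thus it maps $\mathcal X$ into $\mathcal X$. By construction, its graph contains $\mathcal D$ and $f\circ\mathbf a_i=\mathbf y_i\circ\psi_i$.

### D.5 Proof of (a)

Let $f\in\mathcal N$. The set $f(\mathbf a_v(P_v))$ is connected, has diameter less than $H$, and meets $Y_v\times\{H\}$. It therefore lies in the pillar $\hat Y_v\times(0,H]$.

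Call $\xi\in P_v$ *pinned* if $f(\mathbf a_v(\xi))=(\gamma_v(\eta_v(\xi),0),H)$. At a node $i$, the pinned points form the closed set $Z_i$.

Let $\xi$ be pinned at $v$, let $v\to v'$ be an edge, and let $\xi'\in P_{v'}$. Write
$$f(\mathbf a_{v'}(\xi'))=(\gamma_{v'}(\eta',s'),H)+\zeta,$$
where the first term is the nearest point of $Y_{v'}\times\{H\}$. By (8) for the targets, $\zeta$ has non-negative inner product with $(\gamma_{v'}(\eta',s')-\gamma_v(\eta_v(\xi),0),\,0)$. The Lipschitz inequality and (7) then give
$$(\eta'-\eta_v(\xi))^2+s'^2+\|\zeta\|^2\le\|\xi-\xi'\|^2,\qquad\eta'\in\eta_{v'}(P_{v'}).\tag{9}$$

Now follow a pinned point $z\in P_v$ through one mirror, writing $t=t(z)$.

- At $z\pm wn\in P_{v^\pm}$ we have $\eta'=\pm w$, so (9) forces $s'=0$ and $\zeta=0$. Both points are pinned.
- At $z+tn\in P_{v^0}$, the two incoming edges give $(\eta'\mp w)^2+s'^2+\|\zeta\|^2\le(w\mp t)^2$. Since $|t|<w$, they give $\eta'\ge t$ and $\eta'\le t$. Hence $\eta'=t$, $s'=0$ and $\zeta=0$, and this point is pinned.
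- At $\sigma(z)\in P_{v^*}$ we have $\eta'=0$ and $\|z+tn-\sigma(z)\|=|t|$. By (9), this point is pinned too.

So if $z\in Z_i$, then $g(z)$ is pinned at the last vertex of the arc $(i,g,j)$. If also $g(z)\in P_j$, apply (9) to the closing edge with $\xi=\xi'=g(z)$. It gives $g(z)\in Z_j$. ∎

## E Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Apply Lemma 2 to the network of Lemma 1, and put $x=\mathbf a_{\rm out}(o(1))$. Turn each pair of $\mathcal D$ into a transition with reward 1. Given the program, add the transition from $\mathbf a_{\rm in}(z^0)$ to $\mathbf y_{\rm in}(0)$, also with reward 1.

Let $\underline\rho$ be 1 minus the distance to the set of sampled states $x^l$. It is a compatible reward function and lies below every other one. By Lemma 2(c), the sampled state nearest to $x$ is $\mathbf a_{\rm out}(o(2))$, so $\underline\rho(x)=0$. Therefore $L^{\mathbf u}(x)$ is the minimum of $\underline\rho(f(x))$ over compatible $f$.

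By Lemmas 2(a) and 1(i), every compatible $f$ sends $\mathbf a_{\rm out}(o(\omega))$ to $\mathbf y_{\rm out}(0)$. Hence $f(x)$ is within $1-\omega$ of the sampled state $\mathbf y_{\rm out}(0)$, and $\underline\rho(f(x))\ge\omega$.

By Lemmas 1(ii) and 2(b), there is a compatible $f$ with $f(x)=\mathbf y_{\rm out}(1-\omega)$. By Lemma 2(c), it has $\underline\rho(f(x))=\omega$. Thus $L^{\mathbf u}(x)=\omega$. ∎

**Corollary 1.** (i) Min max values are left-c.e. by Section 5. Theorem 3 yields every left-c.e. number in $[0,1]$. Adding $k/2$ to all sampled rewards shifts the value by any integer $k$.

For (ii) and (iii), take a Turing machine. Let $W=\{1\}$ if it halts and $W=\emptyset$ otherwise, so that $\omega$ is 1 or 0 accordingly.

(ii) Call the original action 1. Add an action 2 with the single transition $(x,2,-1/2,\mathbf y_{\rm out}(0))$. Then
$$L^{(1,1)}(x)=\omega,\qquad L^{(2,1)}(x)=\tfrac12,\qquad L^{(1,2)}(x)\le-\tfrac12,\qquad L^{(2,2)}(x)\le-1.$$
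The only sequence less than $1/2$ below the min max value is $(1,1)$ if the machine halts, and $(2,1)$ if it does not.

(iii) Add $(x,\mathbf y_{\rm out}(1))$ to the pairs $(x^l,y^l)$ of the sample of Theorem 3. If $\omega=0$, the map constructed above passes through all these pairs. If $\omega=1$, every compatible map sends $x$ to $\mathbf y_{\rm out}(0)$, so no 1-Lipschitz self-map passes through them. ∎
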